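# A Sharp One-Sided Entropy Power Inequality for Rényi Entropy of Order 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy power inequality says that adding an independent vector $Y$ to $X$ raises the Shannon entropy power of $X$ by at least that of $Y$. This fails for Rényi entropy. When $Y$ is Gaussian, Wu and Yu obtained the sharp substitute from their Rényi-entropic isoperimetric inequality. We remove the Gaussian assumption at order 2, in every dimension. For all independent $X,Y$ in $\mathbb R^n$, we prove that
$$N_2(X+Y)\ge N_2(X)+c_nN_2(Y),\qquad c_n=\frac{2j_{n/2}^2}{(n+2)(n+4)}\Big(\frac4{n+4}\Big)^{2/n},$$
where $j_{n/2}$ is the first positive zero of the Bessel function $J_{n/2}$. The constant is optimal, and it equals the constant in the non-sharp Cramér–Rao inequality of Wu and Yu. The result gives a sharp remainder in Young's inequality $\|f*g\|_2\le\|f\|_2\|g\|_1$, and it has the sharp Nash inequality as a limiting case. For the other orders $\alpha>1$ we give upper and lower bounds on the optimal constant, but we do not determine it.

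## I. Introduction

Let $X$ be a random vector in $\mathbb R^n$ with density $f$, and let $1<\alpha<\infty$. Its Rényi entropy power and Rényi–Fisher information are
$$N_\alpha(X)=N_\alpha(f)=\Big(\int f^\alpha\Big)^{-\frac{2}{n(\alpha-1)}},\qquad I_\alpha(X)=I_\alpha(f)=\alpha\,\frac{\int f^{\alpha-2}|\nabla f|^2}{\int f^\alpha}.$$
We set $N_\alpha(X)=0$ if $X$ has no density in $L^\alpha$. The limit $\alpha\to1$ gives the Shannon entropy power, which satisfies $N_1(X+Y)\ge N_1(X)+N_1(Y)$ for independent $X$ and $Y$.

Wu and Yu [1] studied the optimal constant $r_{\alpha,n}$ in the isoperimetric inequality
$$N_\alpha(X)I_\alpha(X)\ge r_{\alpha,n}.\tag{1}$$
At order 2 this is Nash's inequality, whose sharp form is due to Carlen and Loss [2]. Two of the consequences drawn in [1] concern us. The first is the sharp bound
$$N_\alpha(X+\sqrt t\,Z)\ge N_\alpha(X)+\frac{r_{\alpha,n}}{n}\,t\tag{2}$$
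for an independent standard Gaussian $Z$. It comes from integrating (1) along heat flow.

The second is a Cramér–Rao inequality. Let $\mathfrak f_\alpha$ be the Barenblatt density with identity covariance, that is, the suitably normalized dilate of $(1-|x|^2)_+^{1/(\alpha-1)}$. It maximizes $N_\alpha$ among densities with that covariance [3]. Together with (1), this gives
$$I_\alpha(X)\,(\det\operatorname{Cov}X)^{1/n}\ge n\gamma_{\alpha,n},\qquad \gamma_{\alpha,n}:=\frac{r_{\alpha,n}}{nN_\alpha(\mathfrak f_\alpha)}.\tag{3}$$
As noted in [1], (3) is not sharp, since no single vector is extremal for both of its ingredients.

We ask what replaces (2) when the added vector is arbitrary. Let $c_{\alpha,n}$ be the largest constant such that
$$N_\alpha(X+Y)\ge N_\alpha(X)+c_{\alpha,n}N_\alpha(Y)\tag{4}$$
for all independent $X,Y$ in $\mathbb R^n$. We call (4) the *one-sided* entropy power inequality. Like Shannon's inequality, it can be iterated without loss, and it remains informative when $Y$ is much smaller than $X$. The proof of (2) does not extend to it, because a general $Y$ does not belong to a convolution semigroup.

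Earlier Rényi entropy power inequalities put a factor below one in front of the whole right side (Bobkov and Chistyakov [4], Ram and Sason [5]), or raise each term to a power above one (Bobkov and Marsiglietti [6], Li [7]). Neither form gives an increase that is linear in $N_\alpha(Y)$ when $Y$ is small. These results rest on the sharp Young inequality. Wu and Li [8] recently showed that the constants of [5] and [7] are optimal among dimension-free constants, but are not optimal in any fixed dimension. Applied to (4), the same method yields the constant $1/\alpha$; see Section V.

In a fixed dimension, Wang and Madiman [9] reduced such problems to radial densities by rearrangement. Jaye, Livshyts, Paouris and Pivovarov [10] used the Euler–Lagrange equation to disprove the conjecture that Barenblatt densities minimize the Rényi entropy of an i.i.d. sum.

### A. Our Contributions

1. We prove that $c_{2,n}=\gamma_{2,n}$ for every $n\ge1$ (Theorem 1). So at order 2, the constant in (3) is the exact answer to a different problem. There are two vectors in (4), and the two extremizers no longer compete: the constant is approached when $X$ is the Nash extremizer and $Y$ is a shrinking Barenblatt vector. Table I lists some values.

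2. We deduce a sharp remainder in Young's inequality, and a sharp lower bound on the growth of $N_2$ along random walks with arbitrary independent steps (Corollaries 1 and 2).

3. The proof rests on two further results at order 2. The minimum of $N_2(X+Y)$ for given $N_2(X)$ and $N_2(Y)$ is attained by marginals of radial log-concave densities on $\mathbb R^{n+2}$ (Proposition 1). Such marginals, cut at a high enough level, satisfy a sharp *reverse* form of (1) (Proposition 2).

**Table I.** The optimal constant $c_n=c_{2,n}$.

| $n$ | 1 | 2 | 3 | 4 | 10 | $n\to\infty$ |
|---|---|---|---|---|---|---|
| $c_n$ | $32\pi^2/375\approx0.842$ | $0.816$ | $0.794$ | $0.777$ | $0.713$ | $1/2$ |

### B. Organization

Section II states the main theorem, derives it from Propositions 1 and 2, and gives the applications. The two propositions are proved in Sections III and IV. Section V treats other orders, and Section VI concludes. The known results that we use are stated in the Appendix.

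## II. One-sided entropy power inequality of order 2

In Sections II–IV we write $N=N_2$, so that $N(f)=\|f\|_2^{-4/n}$. Let $\mathcal P$ be the set of probability densities in $L^2(\mathbb R^n)$, and let $\omega_n$ be the volume of the unit ball.

**Theorem 1.** *Let $n\ge1$, let $j_{n/2}$ be the first positive zero of $J_{n/2}$, and put*
$$c_n=\frac{2j_{n/2}^2}{(n+2)(n+4)}\Big(\frac4{n+4}\Big)^{2/n}.$$
*For all independent random vectors $X,Y$ in $\mathbb R^n$,*
$$N(X+Y)\ge N(X)+c_nN(Y).\tag{5}$$
*The inequality is strict if $N(X)$ and $N(Y)$ are both positive. The constant $c_n$ is optimal and equals $\gamma_{2,n}$.*

We first identify the constant. For nonzero $f\ge0$ in $L^1\cap H^1$, define
$$\Upsilon(f)=\frac{2\|\nabla f\|_2^2\,\|f\|_1^{4/n}}{\|f\|_2^{2+4/n}}.$$
This equals $N(f)I_2(f)$ when $f$ is a density. It is invariant under dilations and under multiplication by positive constants.

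For $\mathfrak b(x)=(1-|x|^2)_+$ we have
$$\|\mathfrak b\|_1=\frac{2\omega_n}{n+2},\qquad\|\mathfrak b\|_2^2=\frac{8\omega_n}{(n+2)(n+4)},\qquad\|\nabla\mathfrak b\|_2^2=\frac{4n\omega_n}{n+2},$$
and each coordinate has variance $1/(n+4)$ under $\mathfrak b/\|\mathfrak b\|_1$. With the value of $r_{2,n}$ from Lemma 6, this gives
$$\Upsilon(\mathfrak b)=nN(\mathfrak f_2)=n(n+4)\Big(\frac{(n+4)\omega_n}{2(n+2)}\Big)^{2/n},\qquad c_n=\frac{r_{2,n}}{\Upsilon(\mathfrak b)}=\gamma_{2,n}.\tag{6}$$
Since $\mathfrak b$ is not an extremizer in Lemma 6, we have $c_n<1$.

### A. Proof of the inequality

Put $d=n+2$. We identify radial functions with their profiles. The marginal on $\mathbb R^n$ of a radial function $F\ge0$ on $\mathbb R^d$ is
$$\Pi F(x)=\int_{\mathbb R^2}F(x,y)\,dy=2\pi\int_{|x|}^\infty F(r)\,r\,dr.\tag{7}$$
This classical map preserves integrals and satisfies $\Pi(F*G)=\Pi F*\Pi G$. Define
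$$\mathcal C=\{\Pi F:\ F\text{ is a radial log-concave probability density on }\mathbb R^d\}.$$
By Lemma 8, $\mathcal C$ is closed under convolution. Its members are radial, log-concave, Lipschitz and exponentially decaying. They are strictly decreasing in $|x|$ wherever they are positive.

For $a,b>0$, let
$$\Phi(a,b)=\inf\{N(f*g):\ f,g\in\mathcal P,\ N(f)\ge a,\ N(g)\ge b\}.$$

**Proposition 1.** *The infimum $\Phi(a,b)$ is attained by compactly supported $f,g\in\mathcal C$ such that $N(f)=a$, $N(g)=b$, and*
$$\nu g=(f*f*g-\mu)_+\quad\text{for some }\nu,\mu>0.\tag{8}$$

**Proposition 2.** *Let $\psi\in\mathcal C$, $0<\mu<\psi(0)$ and $w=(\psi-\mu)_+$. If $\int w^2\le\mu\int w$, then $\Upsilon(w)\le\Upsilon(\mathfrak b)$.*

*Proof of Theorem 1.* Write $c=c_n$. Minkowski's inequality gives $N(X+Y)\ge\max\{N(X),N(Y)\}$. This proves (5) if $N(X)$ or $N(Y)$ vanishes. Suppose now, for a contradiction, that $N(f*g)\le N(f)+cN(g)$ for some $f,g\in\mathcal P$.

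*Step 1: an extremal pair.* By dilation, $\Phi$ is homogeneous of degree one. Hence
$$\kappa:=\inf_{f,g\in\mathcal P}\frac{N(f*g)}{N(f)+cN(g)}=\inf_{b>0}\frac{\Phi(1,b)}{1+cb}\in[\tfrac12,1].$$
We claim that the last infimum is attained. If $\kappa=1$, this follows from our supposition. If $\kappa<1$, the bound $\Phi(1,b)\ge\max\{1,b\}$ keeps minimizing sequences away from $0$ and $\infty$. Moreover, $\Phi(1,\cdot)$ is continuous, since $\Phi(1,b)\le\Phi(1,b')\le(b'/b)\Phi(1,b)$ for $b\le b'$. This proves the claim.

So $\kappa$ is attained by a pair $f,g$ as in Proposition 1. Put $u=f*g$, $\psi=f*f*g$ and $S=\|g\|_2^2$. Exchanging $f$ and $g$ in the definition of $\kappa$ gives
$$\kappa\big(N(f)+cN(g)\big)=N(u)\ge\kappa\big(N(g)+cN(f)\big).$$
Since $c<1$, it follows that $N(g)\le N(f)$.

*Step 2: the multiplier.* For small $|\varepsilon|$, the function $g_\varepsilon=g+\varepsilon g(g-S)$ is a density. Let $V=\int g(g-S)^2$, which is positive because $g$ is not constant on its support. Since $f$ is even, (8) gives
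$$\frac{d}{d\varepsilon}\Big|_{0}\|g_\varepsilon\|_2^2=2V,\qquad\frac{d}{d\varepsilon}\Big|_{0}\|f*g_\varepsilon\|_2^2=2\int\psi\,g(g-S)=2\nu V.$$
The function $N(f*g_\varepsilon)-\kappa cN(g_\varepsilon)$ has a minimum at $\varepsilon=0$. Therefore
$$\frac{\nu N(u)}{\|u\|_2^2}=\frac{\kappa cN(g)}{S}.\tag{9}$$
We also have $\|u\|_2^2=\int\psi g=\nu S+\mu$. Thus
$$\frac{\nu S}{\nu S+\mu}=\frac{cN(g)}{N(f)+cN(g)}\le\frac12,$$
that is, $\nu S\le\mu$. Proposition 2 now applies to $w=\nu g$ and gives $\Upsilon(g)\le\Upsilon(\mathfrak b)$.

*Step 3: the isoperimetric inequality.* By (8),
$$\|\nabla u\|_2^2=\int\nabla g\cdot\nabla\psi=\nu\|\nabla g\|_2^2.$$
Multiplying (9) by $2\|\nabla g\|_2^2$ and using (6), we obtain
$$\Upsilon(u)=\kappa c\,\Upsilon(g)\le c\,\Upsilon(\mathfrak b)=r_{2,n}.$$
By Lemma 6, $u$ is a Nash extremizer. It therefore vanishes to exactly second order at the boundary of its support.

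On the other hand, $f$ and $g$ are Lipschitz and their supports are centered balls. Let $x$ be a point of the support of $u$ at distance $\delta$ from its boundary. Wherever $f(y)g(x-y)>0$, both factors are $O(\delta)$. The volume of the set of such $y$ tends to zero with $\delta$. Hence $u(x)=o(\delta^2)$, a contradiction. This proves the strict inequality.

*Step 4: optimality.* Let $X$ have a density $f\in H^1$, and let $Y$ have a density $g$ with identity covariance. Then $0\le1-|\hat g(\xi)|^2\le|\xi|^2$, and $1-|\hat g(\xi)|^2\sim|\xi|^2$ as $\xi\to0$. By Plancherel's theorem and dominated convergence, the density of $X+\sqrt t\,Y$ has squared $L^2$ norm $\|f\|_2^2-t\|\nabla f\|_2^2+o(t)$. So
$$N(X+\sqrt t\,Y)=N(X)+\frac tn\Upsilon(f)+o(t),\qquad t\downarrow0.\tag{10}$$
Take $f$ to be a Nash extremizer and $g=\mathfrak f_2$. Since $N(\sqrt t\,Y)=tN(\mathfrak f_2)$, no constant larger than $r_{2,n}/(nN(\mathfrak f_2))=c_n$ is possible. ∎

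### B. Applications to convolutions and random walks

**Corollary 1.** *For all nonzero $f,g\in L^1(\mathbb R^n)\cap L^2(\mathbb R^n)$,*
$$\|f*g\|_2\le\|f\|_2\|g\|_1\left[1+c_n\Big(\frac{\|f\|_2\|g\|_1}{\|f\|_1\|g\|_2}\Big)^{4/n}\right]^{-n/4},$$
*and $c_n$ is optimal.*

*Proof.* Apply Theorem 1 to $|f|/\|f\|_1$ and $|g|/\|g\|_1$. ∎

When $g$ is a density, Corollary 1 bounds the Dirichlet form $\|f\|_2^2-\|f*g\|_2^2$ from below, so it is a nonlocal Nash inequality. Inequalities of this type, without optimal constants, are used in the study of nonlocal diffusion [11].

**Corollary 2.** *For independent $X,Y_1,\dots,Y_m$ in $\mathbb R^n$,*
$$N(X+Y_1+\dots+Y_m)\ge N(X)+c_n\sum_{i=1}^mN(Y_i).$$
*For each $m$ the constant is optimal, even when the $Y_i$ are identically distributed.*

*Proof.* Iterate (5). For optimality, apply (10) with $f$ a Nash extremizer and $Y$ the normalized sum of $m$ independent vectors with density $\mathfrak f_2$. ∎

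*Remark 1.* Take the $Y_i$ in Corollary 2 to be Barenblatt vectors with covariance $(t/m)\mathbb I_n$, and let $m\to\infty$. The central limit theorem and Plancherel's theorem then recover (2) at order 2. Likewise, (5) and (10) return the sharp Nash inequality. This is not a new proof of the latter, which was used in Step 3.

## III. Extremal pairs

We prove Proposition 1 in two stages. We first show that if one summand lies in $\mathcal C$, then the other can be chosen optimally within $\mathcal C$. We then show that a pair which is optimal in each summand separately is optimal jointly.

### A. Optimizing one summand

The next proof differentiates the Euler–Lagrange equation to get an eigenvalue problem for a positive operator. This device was used for aggregation equations with quadratic diffusion by Burger, Di Francesco and Franek [12] and by Kaib [13]. We read the eigenvalue problem in dimension $n+2$, where it preserves log-concavity.

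**Lemma 1.** *Let $f\in\mathcal C$ and $A>0$. The maximum of $\|f*g\|_2$ over $g\in\mathcal P$ with $\|g\|_2^2\le A$ is attained by a compactly supported $g\in\mathcal C$ that satisfies $\|g\|_2^2=A$ and (8).*

*Proof.* Write $f=\Pi F$ and $K=f*f$, so that $\|f*g\|_2^2=\int g\,(K*g)$. We maximize over the larger set
$$\mathcal D=\Big\{g\ge0:\ \int g\le1,\ \int g^2\le A\Big\},$$
which is closed and convex in $L^2$.

*Existence.* By Lemma 7, there is a maximizing sequence of radial nonincreasing functions $g_m$. We may assume that it converges weakly in $L^2$ to a radial nonincreasing $g\in\mathcal D$. Since $g_m(x)\le1/(\omega_n|x|^n)$, we have $\int_{|x|>L}g_m^2\le1/(\omega_nL^n)$. The operator $h\mapsto f*(h1_{\{|x|\le L\}})$ is Hilbert–Schmidt. These two facts imply that $f*g_m\to f*g$ in $L^2$. So $g$ is a maximizer, and $g\ne0$.

*The equation.* The function $\psi=K*g$ is Lipschitz and vanishes at infinity. By first-order optimality, $g$ maximizes $h\mapsto\int\psi h$ on $\mathcal D$. Both integral constraints are convex and hold strictly at $h=0$. Hence there are Lagrange multipliers $\mu,\nu\ge0$ such that
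$$\psi\le\nu g+\mu\ \text{ a.e.},\qquad\psi=\nu g+\mu\ \text{ a.e. on }\{g>0\}.$$
Moreover, $\int g=1$ if $\mu>0$, and $\int g^2=A$ if $\nu>0$.

Choose $s>0$ such that $g(r)>g(r')$ whenever $r<s<r'$. Then $g>0$ on $\{|x|<s\}$. For $|x|=s$,
$$\psi(0)-\psi(x)=\frac12\int\big(K(y)-K(x-y)\big)\big(g(y)-g(x-y)\big)\,dy>0,$$
because the integrand is nonnegative, and is positive for small $y$ with $y\cdot x<0$. So $\psi$ is not constant on $\{|x|<s\}$. This forces $\nu>0$, and then $\nu g=(\psi-\mu)_+$.

If $\mu=0$, then $(\nu-\hat K)\hat g=0$. Since $\hat K$ is real-analytic and nonconstant, this would give $g=0$. Hence $\mu>0$. It follows that $g$ is a Lipschitz density with $\|g\|_2^2=A$, and that $\{g>0\}$ is a ball of finite radius $r_0$.

*Log-concavity.* Let $G(r)=-g'(r)/(2\pi r)\ge0$, regarded as a radial function on $\mathbb R^d$. By (7), $g=\Pi G$ and $\psi=\Pi(F*F*G)$. Let $\Omega\subset\mathbb R^d$ be the centered open ball of radius $r_0$. Differentiating (8) in the radius gives
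$$\nu G=\mathcal LG\ \text{ a.e.},\qquad\text{where }\mathcal LH:=1_\Omega\cdot(F*F*H).$$
In particular, $G$ is bounded.

The operator $\mathcal L$ on $L^2(\Omega)$ is compact, self-adjoint and positive semidefinite. Since $F*F$ is positive near the origin, some power of $\mathcal L$ has a strictly positive kernel. By Lemma 10, the top eigenvalue is simple and has a positive eigenfunction. As $G\ge0$ is not orthogonal to that eigenfunction, the top eigenvalue is $\nu$.

Therefore $\nu^{-m}\mathcal L^m1_\Omega$ converges in $L^2$ to a positive multiple of $G$. Applying $\mathcal L$ once more makes the convergence uniform. Each $\mathcal L^m1_\Omega$ is log-concave by Lemma 8. So $G$ is log-concave and $g\in\mathcal C$. ∎

### B. Separate and joint optimality

For $h>0$, let $U_h$ be the uniform density on the centered ball of volume $1/h$ in $\mathbb R^n$. Delgadino, Yan and Yao [14] wrote radial nonincreasing densities as mixtures of the $U_h$ and interpolated the heights $h$ linearly. They showed that the squared $L^2$ norm is affine along this curve and that attractive pair interaction energies are convex. We use their interpolation, but we need a version with four layers instead of two. We derive it from Ball's extension of Busemann's theorem. For $n=1$, the norm property in the proof below is Busemann's theorem for the cube.

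**Lemma 2.** *The function $T(h_1,h_2,h_3,h_4)=(U_{h_1}*U_{h_2}*U_{h_3}*U_{h_4})(0)$ is concave and $C^1$ on $(0,\infty)^4$.*

*Proof.* Let $V_1,\dots,V_4$ be independent with density $U_1$. For $a\in\mathbb R^4\setminus\{0\}$, let $t(a)$ be the density of $\sum a_iV_i$ at the origin. We claim that $\|a\|:=t(a)^{-1/n}$ defines a norm. Homogeneity is clear, so it suffices to prove the triangle inequality for linearly independent $a,a'$.

The pair $(\sum a_iV_i,\sum a_i'V_i)$ has a compactly supported log-concave density $W$ on $\mathbb R^n\times\mathbb R^n$. It satisfies $W(Ox,Ox')=W(x,x')$ for every orthogonal $O$. Fix a unit vector $v$ and put $W_0(s,s')=W(sv,s'v)$. This is an even log-concave function on $\mathbb R^2$, positive near the origin. Polar coordinates give
$$\begin{aligned}
t(a)&=\int W(0,x)\,dx=n\omega_n\int_0^\infty W_0(0,-r)\,r^{n-1}dr,\\
t(a')&=\int W(x,0)\,dx=n\omega_n\int_0^\infty W_0(r,0)\,r^{n-1}dr,\\
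t(a+a')&=\int W(x,-x)\,dx=n\omega_n\int_0^\infty W_0(r,-r)\,r^{n-1}dr.
\end{aligned}$$
Since $(0,-1)+(1,0)=(1,-1)$, Lemma 9 yields $\|a+a'\|\le\|a\|+\|a'\|$.

This norm is invariant under sign changes of the coordinates, so it is nondecreasing in each $|a_i|$. Hence
$$T(h)^{-1/n}=\big\|(h_1^{-1/n},\dots,h_4^{-1/n})\big\|$$
is convex in $h$, and the set $\{T\ge1\}$ is convex. As $T$ is positive and homogeneous of degree one, it is concave.

Finally, $t(a)=(2\pi)^{-n}\int\prod_i\hat U_1(a_i\xi)\,d\xi$ when all $a_i>0$. Both $\hat U_1$ and its gradient are $O(|\xi|^{-(n+1)/2})$, so we may differentiate under the integral. Thus $T$ is $C^1$. ∎

**Lemma 3.** *Let $f,g\in\mathcal P$ be radial and nonincreasing, with $N(f)\ge a$ and $N(g)\ge b$. Suppose that each of $f$ and $g$ minimizes $N(f*g)$ over $\mathcal P$, subject to its own constraint, when the other is held fixed. Then $N(f*g)=\Phi(a,b)$.*

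*Proof.* By the layer-cake formula, $f=\int_0^1U_{\eta(s)}ds$ and $g=\int_0^1U_{\zeta(s)}ds$ for some nonincreasing $\eta,\zeta:(0,1)\to(0,\infty)$. Since $\int U_hU_{h'}=\min\{h,h'\}$,
$$\|f\|_2^2=2\int_0^1s\,\eta(s)\,ds,\qquad\|f*g\|_2^2=\int_{(0,1)^4}T(h(s))\,ds,\tag{11}$$
where $h(s)=(\eta(s_1),\eta(s_2),\zeta(s_3),\zeta(s_4))$.

Let $\tilde f,\tilde g$ be any admissible pair. By Lemma 7, we may take them radial and nonincreasing. Define $\tilde\eta,\tilde\zeta,\tilde h$ accordingly, and put
$$D_1=\sum_{i=1,2}\partial_iT(h)(\tilde h_i-h_i),\qquad D_2=\sum_{i=3,4}\partial_iT(h)(\tilde h_i-h_i).$$
For $0<\tau\le1$, the function $\eta_\tau=(1-\tau)\eta+\tau\tilde\eta$ defines an admissible first summand, by the first identity in (11). By the optimality of $f$, the integrable functions
$$\tau^{-1}\big[T(\eta_\tau(s_1),\eta_\tau(s_2),\zeta(s_3),\zeta(s_4))-T(h(s))\big]$$
have nonpositive integrals. By Lemma 2, they increase to $D_1$ as $\tau\downarrow0$. So $D_1$ is integrable and $\int D_1\le0$. In the same way, $\int D_2\le0$.

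Concavity gives $T(\tilde h)\le T(h)+D_1+D_2$. Integrating, we get $\|\tilde f*\tilde g\|_2\le\|f*g\|_2$. ∎

*Proof of Proposition 1.* We first minimize $N(f*g)$ over admissible pairs in $\mathcal C\times\mathcal C$. Let $f_m=\Pi F_m$ and $g_m=\Pi G_m$ form a minimizing sequence. Since $a\le N(f_m)\le N(f_m*g_m)$, the numbers $N(f_m)$ stay in a compact subset of $(0,\infty)$. By Lemma 8, so do the coordinate variances of $f_m$, which are also those of $F_m$. The same lemma then gives $F_m(x)\le Ce^{-|x|/C}$, with $C$ independent of $m$.

By Helly's selection theorem, a subsequence of the monotone profiles $F_m$ converges pointwise. It converges in $L^1$ by domination, and its limit $F$ is a radial log-concave density. The $f_m$ are uniformly bounded, so along this subsequence $f_m\to\Pi F$ in $L^1$ and in $L^2$. The same argument applies to $g_m$. Hence the minimum over $\mathcal C\times\mathcal C$ is attained.

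Replace the first member of a minimizing pair by the optimizer from Lemma 1, and then do the same for the second member. The new pair still minimizes over $\mathcal C\times\mathcal C$. Its members are compactly supported, they meet both constraints with equality, and (8) holds.

If either member could be improved within $\mathcal P$, then by Lemma 1 it could be improved within $\mathcal C$, which is impossible. Lemma 3 now shows that the pair attains $\Phi(a,b)$. ∎

## IV. Reverse isoperimetric inequality for truncations

To prove Proposition 2, we follow $\Upsilon((\psi-\mu)_+)$ as the level $\mu$ decreases from $\psi(0)$. Its initial value is $\Upsilon(\mathfrak b)$. We show that it cannot rise above this value while the hypothesis holds.

We need two elementary lemmas. Let $\rho$ be a random variable with density $d\,r^{d-1}$ on $[0,1]$, where $d=n+2\ge3$. For $k\ge0$, put
$$P(k)=\mathbb E\,e^{k(1-\rho)}=1+\sum_{i\ge1}t_i,\qquad t_i=\frac{k^i}{(d+1)\cdots(d+i)},$$
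and let $k_0=(d+3)/3$.

**Lemma 4.** *(i) If $0\le k\le k_0$, then $P(k)\le2$ and $P(2k)\le2P(k)^2-P(k)$.*

*(ii) $P(k_0)\ge\dfrac{40d+66}{27(d+1)}$.*

*Proof.* (i) Write $p=P(k)$. Since $k/(d+1)\le1/2$, we have $p\le2$.

Suppose first that $p\le3/2$. Integration by parts gives
$$1-\frac1{P(k)}=\frac kd\cdot\frac{\mathbb E[\rho e^{-k\rho}]}{\mathbb E[e^{-k\rho}]}.$$
The last fraction decreases in $k$. So $1-1/P(2k)\le2(1-1/p)$, that is, $P(2k)\le p/(2-p)$. This is at most $2p^2-p$, because $(2p-1)(2-p)-1=(3-2p)(p-1)\ge0$.

Suppose next that $p\ge3/2$. For $i\ge3$ we have $t_{i+1}/t_i\le\beta:=(d+3)/(3(d+4))$. Also $t_3/t_1\le(d+3)/(9(d+2))$. Therefore
$$\begin{aligned}
P(2k)-(4p-3)&=-2t_1+\sum_{i\ge3}(2^i-4)t_i\le-2t_1+\frac{4t_3}{(1-\beta)(1-2\beta)}\\
&\le2t_1\Big[\frac{2(d+3)(d+4)^2}{(d+2)(d+6)(2d+9)}-1\Big].
\end{aligned}$$
The denominator in the bracket exceeds the numerator by $3d^2+16d+12$. Hence $P(2k)\le4p-3$. This is at most $2p^2-p$, because $(2p-3)(p-1)\ge0$.

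(ii) At $k=k_0$ we have $t_i\ge3^{-i}(d+3)/(d+1)$ for $i=1,2,3$. Add these three bounds. ∎

**Lemma 5.** *If $p\ge1$ and $1\le z\le\min\{3/2,\,2-1/p\}$, then*
$$\frac np+4z\le(n+4)z^{2/d}.\tag{12}$$

*Proof.* Since $1/p\le2-z$, it suffices to show that $2n+(4-n)z\le(n+4)z^{2/d}$ on $[1,3/2]$. For $n\ge4$, the left side is at most $n+4$.

For $n\le3$, the right side is concave and equality holds at $z=1$, so we only need to check $z=3/2$. For $n=1,2,3$, the left side there equals $6.5$, $7$ and $7.5$. The right side exceeds $6.55$, $7.3$ and $8.2$, respectively. ∎

*Proof of Proposition 2.* By (7), $\psi(x)=\int_{|x|}^\infty\varphi(r)\,r\,dr$, where $\varphi$ is nonincreasing and log-concave. Let $a_*$ be the radius at which $\psi$ equals $\mu$. Since $\mu>0$, the function $\varphi$ is positive and continuous on $[0,a_*]$.

*Step 1: the family of truncations.* For $0<a\le a_*$, let $w_a=(\psi-\psi(a))_+$ and
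$$M(a)=\int_0^a\varphi\,r^{d-1}dr,\qquad Q(a)=\int_0^a\varphi^2r^{d-1}dr,\qquad E(a)=\int_0^a\varphi(r)M(r)\,r\,dr.$$
Then
$$\int w_a=\omega_nM,\qquad\int|\nabla w_a|^2=n\omega_nQ,\qquad\int w_a^2=2\omega_nE.$$
The last identity holds because the derivative of $\int w_a^2$ in $a$ is $2a\varphi(a)\int w_a$.

Put $\xi_a(r)=\varphi(ar)/\varphi(a)$, and define the following functions of $a$:
$$p=\mathbb E\,\xi_a(\rho)=\frac{d\,M}{a^d\varphi(a)},\qquad z=\frac{\mathbb E\,\xi_a(\rho)^2}{p^2}=\frac{a^dQ}{d\,M^2},\qquad\lambda=\frac{(d+2)a^nE}{d\,M^2}.$$
Note that $p\ge1$ and $z\ge1$.

Both $\Upsilon(w_a)$ and $z\lambda^{-d/n}$ are dimensional constants times $QM^{4/n}E^{-d/n}$. When $\varphi$ is constant on $[0,a]$, we have $z=\lambda=1$ and $\Upsilon(w_a)=\Upsilon(\mathfrak b)$. Hence
$$R(a):=\frac{\Upsilon(w_a)}{\Upsilon(\mathfrak b)}=z\lambda^{-d/n},\qquad R(0+)=1.\tag{13}$$
The function $R$ is $C^1$. From
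$$\frac{aQ'}Q=\frac d{zp^2},\qquad\frac{aM'}M=\frac dp,\qquad\frac{aE'}E=\frac{n+4}{\lambda p},$$
we obtain
$$\frac nd\cdot\frac{aR'}R=\frac1{zp}\Big[\frac np+4z-(n+4)\frac z\lambda\Big].\tag{14}$$

*Step 2: comparison with an exponential.* Define $k=k(a)\ge0$ by $P(k)=p$. The function $\log\xi_a(r)-k(1-r)$ is concave and vanishes at $r=1$. It is nonnegative somewhere in $[0,1)$, because $\xi_a(\rho)$ and $e^{k(1-\rho)}$ have the same mean. So there is $r_1\in[0,1)$ such that it is nonpositive on $[0,r_1)$, nonnegative on $(r_1,1]$, and nonpositive on $[1,\infty)$.

The function $s(r)=\xi_a(r)+e^{k(1-r)}$ is nonincreasing. Therefore
$$zp^2-P(2k)=\mathbb E\big[(\xi_a(\rho)-e^{k(1-\rho)})(s(\rho)-s(r_1))\big]\le0.\tag{15}$$
The sign on $[1,\infty)$ gives
$$\psi(a)=a^2\varphi(a)\int_1^\infty\xi_a(r)\,r\,dr\le a^2\varphi(a)\Big(\frac1k+\frac1{k^2}\Big),\tag{16}$$
where the right side is read as $+\infty$ if $k=0$.

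*Step 3: the hypothesis at every radius.* We have $\int w_a^2\big/\int w_a=2a^2\varphi(a)\,p\lambda/(d+2)$. So the hypothesis and (16) give, at $a=a_*$,
$$p\lambda\le\frac{d+2}2\Big(\frac1k+\frac1{k^2}\Big).\tag{17}$$

We claim that $p$, $k$ and $\lambda$ are nondecreasing in $a$, so that (17) holds for all $a\le a_*$. Since $-\log\varphi$ is convex and nondecreasing, $\xi_a(r)$ is nondecreasing in $a$ for each $r\le1$. This proves the claim for $p$ and $k$.

For $\lambda$, integrate $E=\int_0^ar^{-n}MM'\,dr$ by parts and use $aM'/M=d/p$. This gives
$$\lambda=\frac{d+2}{2d}\Big[1+n\int_0^1\Big(\frac{M(ar)}{M(a)}\Big)^2\frac{dr}{r^{n+1}}\Big],\qquad\log\frac{M(ar)}{M(a)}=-d\int_r^1\frac{dt}{t\,p(at)}.$$
The monotonicity of $\lambda$ now follows from that of $p$.

*Step 4: $R$ never exceeds one.* Suppose that $R(a_*)>1$. Since $R(0+)=1$, there is $a\in(0,a_*)$ with
$$1<R(a)<\frac{53}{52},\qquad R'(a)>0.$$
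At this point $z/\lambda>z^{2/d}$ by (13). Hence (14) shows that (12) fails.

If $k\le k_0$, then (15) and Lemma 4(i) give $z\le2-1/p\le3/2$. Lemma 5 then yields (12), a contradiction. So $k>k_0$, and Lemma 4(ii) gives
$$p>\frac{40d+66}{27(d+1)}>\frac{40}{27}.\tag{18}$$
In particular, $2-1/p>53/40$. Since (12) fails, Lemma 5 forces $z>53/40$. By (13),
$$\lambda=(z/R)^{n/d}>(13/10)^{n/d}.\tag{19}$$
On the other hand, (17) and $k>k_0$ give
$$p\lambda<\frac{3(d+2)(d+6)}{2(d+3)^2}\le\frac32+\frac3{d+4}.\tag{20}$$

If $n=1$, then $p>31/18$ by (18). Also $\lambda>1.09$ by (19), as $1.09^3<1.3$. So $p\lambda>1.877$, whereas the first bound in (20) equals $1.875$.

If $n\ge2$, then $\lambda>\sqrt{1.3}>9/8$ by (19). So (18) gives
$$p\lambda>\frac53+\frac{13}{12(d+1)}=\frac32+\frac3{d+4}+\frac{2d^2-13d+24}{12(d+1)(d+4)}.$$
The quadratic $2d^2-13d+24$ has negative discriminant, so this also contradicts (20).

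Therefore $R(a_*)\le1$, as claimed. ∎

## V. Other orders

The lower bound below comes from the Young–Hölder method of [4]–[7]. We include it for comparison with Theorem 1.

**Proposition 3.** *For all $n\ge1$ and $1<\alpha<\infty$, we have $1/\alpha\le c_{\alpha,n}\le\gamma_{\alpha,n}$.*

*Proof.* For the lower bound, we may assume that $N_\alpha(X)$ and $N_\alpha(Y)$ are positive. Let $f,g$ be the densities of $X,Y$, and let primes denote conjugate exponents. For $\theta\in(0,1)$, apply Lemma 11 with $1/p'=(1-\theta)/\alpha'$ and $1/q'=\theta/\alpha'$. Hölder's inequality gives $\|f\|_p\le\|f\|_\alpha^{1-\theta}$ and $\|g\|_q\le\|g\|_\alpha^\theta$. With $m(x)=(1-x)\log(1-x)$, the result is
$$\log N_\alpha(X+Y)\ge(1-\theta)\log\frac{N_\alpha(X)}{1-\theta}+\theta\log\frac{N_\alpha(Y)}\theta+\alpha'\Big[m\Big(\frac{1-\theta}{\alpha'}\Big)+m\Big(\frac\theta{\alpha'}\Big)-m\Big(\frac1{\alpha'}\Big)\Big].$$
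The last term is convex in $\theta$. At $\theta=0$ it vanishes and has derivative $-\log\alpha$, so it is at least $-\theta\log\alpha$. Optimizing over $\theta$ gives $N_\alpha(X+Y)\ge N_\alpha(X)+N_\alpha(Y)/\alpha$.

For the upper bound, let $X$ have a density $f\in C_c^\infty$, and let $Y$ have density $\mathfrak f_\alpha$. The density of $X+\sqrt t\,Y$ is $u_t=f+\frac t2\Delta f+o(t)$, uniformly in $x$. By convexity and integration by parts,
$$\int u_t^\alpha\ge\int f^\alpha+\alpha\int f^{\alpha-1}(u_t-f)=\Big(1-\frac{\alpha-1}2\,t\,I_\alpha(f)+o(t)\Big)\int f^\alpha.$$
Hence $c_{\alpha,n}N_\alpha(\mathfrak f_\alpha)\le N_\alpha(f)I_\alpha(f)/n$. By the usual approximation in the Gagliardo–Nirenberg form of (1), the infimum of the right side over such $f$ is $r_{\alpha,n}/n$. ∎

## VI. Concluding remarks

We have determined the optimal one-sided entropy power inequality of order 2 in every dimension. The constant is the upper bound in Proposition 3. Since $j_{n/2}\sim n/2$, it tends to the lower bound $1/2$ as $n\to\infty$.

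We do not know whether $c_{\alpha,n}=\gamma_{\alpha,n}$ for any $\alpha>1$ other than 2. Our proof uses the order in two essential ways. The differentiated Euler–Lagrange equation is linear, so it lifts to a convolution equation on $\mathbb R^{n+2}$. Also, $\|f*g\|_2^2$ is an average of four-fold convolutions of balls, to which Lemma 2 applies. Other orders would need substitutes for both facts.

## Appendix: Useful lemmas

**Lemma 6** (Carlen and Loss [2]). *Let $j=j_{n/2}$. Every nonzero $f\ge0$ in $L^1\cap H^1(\mathbb R^n)$ satisfies*
$$\Upsilon(f)\ge r_{2,n}=n\,j^2\,\omega_n^{2/n}\Big(\frac2{n+2}\Big)^{1+2/n}.$$
*Up to translations, dilations and positive multiples, equality holds exactly for $(v(|x|)-v(j))1_{\{|x|\le j\}}$, where $v(r)=r^{1-n/2}J_{n/2-1}(r)$.*

Here $v'(r)=-r^{1-n/2}J_{n/2}(r)$ has a simple zero at $j$. So the extremizer vanishes to exactly second order at the boundary of its support.

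**Lemma 7** (Riesz; see [15, Ch. 3] and [9]). *For $f,g\ge0$, the symmetric decreasing rearrangements $f^*,g^*$ have the same $L^p$ norms as $f,g$, and $\|f*g\|_2\le\|f^**g^*\|_2$.*

**Lemma 8** (Prékopa [16]; see [17] for the pointwise bound). *Products, marginals and convolutions of integrable log-concave functions are log-concave. For each $m$ there is $C_m$ such that every centered log-concave density $f$ on $\mathbb R^m$ with covariance $\sigma^2\mathbb I_m$ satisfies*
$$f(x)\le C_m\sigma^{-m}e^{-|x|/(C_m\sigma)}.$$
*In particular, $\|f\|_2^{-4/m}/\sigma^2$ lies between two positive constants that depend only on $m$.*

**Lemma 9** (Ball [18]). *Let $W$ be an even log-concave function on $\mathbb R^m$ with finite positive integral, and let $p\ge1$. Then $v\mapsto\big(\int_0^\infty W(rv)\,r^{p-1}dr\big)^{-1/p}$ is a norm on $\mathbb R^m$.*

**Lemma 10** (Perron–Frobenius; see [19, Sec. XIII.12]). *Let $\mathcal L$ be a compact, self-adjoint, positive semidefinite operator on $L^2(\Omega)$. If some power of $\mathcal L$ has a strictly positive kernel, then the top eigenvalue of $\mathcal L$ is simple and has an a.e. positive eigenfunction.*

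**Lemma 11** (Beckner; Brascamp and Lieb; see [15, Ch. 4]). *Let $p,q,\alpha\in(1,\infty)$ satisfy $1/p'+1/q'=1/\alpha'$, and put $A_p^2=p^{1/p}/(p')^{1/p'}$. Then $\|f*g\|_\alpha\le(A_pA_q/A_\alpha)^n\|f\|_p\|g\|_q$ on $\mathbb R^n$.*
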